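# The Price of a Support Vector: Optimal Rates for Finite Sums with Few Active Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell_2$-regularized sums of $n$ smooth convex losses with condition number $\kappa$, in which only $k$ examples (the support vectors) are active at the solution. A method that was told these examples would converge $n/k$ times faster than accelerated variance reduction. We attain this rate without knowing the support vectors or their number, after a one-time cost that does not depend on the accuracy. No margin or non-degeneracy assumption is needed. We also prove lower bounds for all randomized methods, which match up to logarithmic factors at high accuracy. In that regime each support vector costs $n+\sqrt\kappa$ evaluations if loss values are observed, and $n+n^{1/4}\sqrt\kappa$ if only gradients are observed.

## 1 Introduction

Our subject is the regularized finite-sum problem
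$$
\min_{x\in\mathbb R^d} f(x)=\frac\mu2\|x\|^2+\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$
where each $f_i$ is convex with an $L$-Lipschitz gradient and $\kappa=L/\mu\ge1$. Accelerated variants of SVRG [2, 3] reach accuracy $\epsilon$ with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradient evaluations. This is essentially optimal for ill-conditioned problems [4].

With losses such as the Huberized hinge, most examples may have zero loss at the solution $x^*$. If we knew the $k$ remaining examples, the *support vectors*, we could delete the rest. The cost per digit of accuracy would fall to
$$
T_k=\frac kn\left(n+\sqrt{n\kappa}\right).
$$
Babanezhad et al. [1] pointed out this possible gain of $n/k$. In the spirit of shrinking [5], they proposed skipping examples whose gradients have repeatedly been zero. They also tried sampling examples by loss or by gradient norm. These heuristics come without guarantees.

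Existing analyses use more than sparsity at the solution. Active-set identification results assume non-degeneracy [6, 7], and their bounds deteriorate as the margin shrinks. Screening and working-set rules [8, 9] can only certify that an example is inactive if it is inactive on a whole region around $x^*$. Clarkson's algorithm [10] needs sampled subproblems to have small bases too. The closest work is by Dorn [11], who studies sums in which all but $k$ residual gradients vanish identically, and finds a search cost of up to $nk$. In our setting the other examples need only be inactive at the single point $x^*$, so all $n$ gradients may be nonzero at every iterate.

In this work we show that the full gain of $n/k$ is attainable, and we determine its price. We first analyze a reweighting method based on loss values (§3), and then a variant that only uses gradients (§4). Combined with exponential skipping (§5), these solve (1) with
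$$
O\!\left(T_k\log\frac1\epsilon+k\,(n+\Lambda+T_k)\log^3(n+\kappa)\right) \tag{2}
$$
evaluations in expectation. Here $\Lambda=\sqrt\kappa$ with loss values and $\Lambda=n^{1/4}\sqrt\kappa$ without them. We then give lower bounds (§6) and identify the regimes in which (2) is optimal (§7).

## 2 Notation and Base Solver

A *query* names an example $i$ and a point $x$. We use two models.

- **Loss model.** Each $f_i$ is nonnegative, and a query returns $f_i(x)$ and $f_i'(x)$. Example $i$ is a support vector if $f_i(x^*)>0$. We set $\Lambda=\sqrt\kappa$.
- **Gradient model.** A query returns only $f_i'(x)$. Example $i$ is a support vector if $f_i'(x^*)\ne0$. We set $\Lambda=n^{1/4}\sqrt\kappa$.

There are at most $k\ge1$ support vectors. Our algorithms know $n$, $L$ and $\mu$, but not $k$. Given $\epsilon\le1/4$, the goal is a point with $\|x-x^*\|\le\epsilon\|x^*\|$. Such a point has $f(x)-f(x^*)\le(1+\kappa)\epsilon^2[f(0)-f(x^*)]$. We write
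$$
\ell=\log(1/\epsilon),\qquad \beta=\kappa/n,\qquad B=n+\kappa,\qquad \Gamma=2^{12}B^2 .
$$

Let $g_i=f_i/(n\mu)$, which is $\beta$-smooth. For weights $\omega\in[0,1]^n$ define
$$
F_\omega(x)=\tfrac12\|x\|^2+\sum_i\omega_ig_i(x).
$$
A set used as a subscript stands for its indicator vector. With all weights equal to one we get $F=f/\mu$, and
$$
\|x-x^*\|\le\|F'(x)\|\le B\|x-x^*\|. \tag{3}
$$

We use the following result of Jin, Sidford and Tian [12, Theorems 2 and 5]. Consider $\frac1p\sum_{i=1}^ph_i+\frac\nu2\|x\|^2$ with convex $L_i$-smooth $h_i$, and let $K=p+\sum_i\sqrt{L_i/(p\nu)}$. Then $O(K\log(K\epsilon_0/\epsilon_1))$ gradient queries reduce a sub-optimality of $\epsilon_0$ to an expected sub-optimality of $\epsilon_1$.

**Lemma 1.** *Let $P(x)=F_\omega(x)+\frac\lambda2\|x-z\|^2$ with $\lambda\ge0$, and let*
$$
K=|\{i:\omega_i>0\}|+\sum_i\sqrt{\omega_i\beta/(1+\lambda)}.
$$
*If $\|P'(z)\|\le\xi_0$ and $0<\xi\le\xi_0$, then we can find $x$ with $\|P'(x)\|\le\xi$ using $O(K\log(B\xi_0/\xi))$ gradient queries in expectation.*

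*Proof.* After a translation, $P$ has the form above, and $K\le2B$. The initial sub-optimality is at most $\xi_0^2/(2(1+\lambda))$, and we have $\|P'(x)\|^2\le2B(1+\lambda)[P(x)-\min P]$. An expected sub-optimality of $\xi^2/(4B(1+\lambda))$ thus gives success with probability at least $1/2$. We check $P'(x)$ and repeat if necessary. ∎

Define the *size* of example $i$ at $x$ by
$$
s_i(x)=\sqrt{2g_i(x)/\beta}\ \ \text{(loss model)},\qquad s_i(x)=\|g_i'(x)\|/\beta\ \ \text{(gradient model)}.
$$
The support vectors are the examples with $s_i(x^*)>0$. In both models $\|g_i'(x)\|\le\beta s_i(x)$, and $s_i$ is $1$-Lipschitz. In the loss model, the first fact follows from $g_i(x-g_i'(x)/\beta)\ge0$. It implies $g_i(y)\le\frac\beta2(s_i(x)+\|y-x\|)^2$, which is the second.

A *checkpoint* is a pair $(z,r)$ with $r>0$ and $\|F'(z)\|\le r$. Its *certified set* is $C=\{i:s_i(z)>r\}$. By (3),
$$
C\text{ contains only support vectors, and }s_i(x^*)\le2r\text{ for all }i\notin C. \tag{4}
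$$
We count the support vectors at scale $r$ by
$$
k(r)=\left|\{i:\ r/\Gamma^2<s_i(x^*)\le2r\}\right|.
$$

## 3 Reweighting by Loss

By Lemma 1, examples with small weights are cheap. We therefore look for weights that are large on the support vectors and small in total.

In the loss model, let $S$ be the set of support vectors and let $x$ minimize $F_\omega$. Then $F_\omega(x)\le F_\omega(x^*)\le F_S(x^*)\le F_S(x)$, so
$$
\sum_{i\in S}(1-\omega_i)g_i(x)\ \ge\ \sum_{i\notin S}\omega_ig_i(x).
$$
A multiplicative update by loss can thus double the product of the support weights while adding only a constant to the total weight. Updates of this kind appear in Clarkson's algorithm [10] and in online covering [13].

Minimizing $F_\omega$ after each update would be too expensive. Algorithm 1 instead takes one proximal step, whose strength $m$ is a guess of $k(r)$. It uses scores $X_i\ge0$, a parameter $q$, and a sufficiently large absolute constant $c_0$.

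> **Algorithm 1: Reweighting**
>
> **Input:** a checkpoint $(z,r)$ with certified set $C$.
>
> For $m=1,2,4,\dots$, make the following *attempt*. Set $z_0=z$. Set $\omega_i=1$ for $i\in C$ and $\omega_i=1/n$ otherwise. For $t=1,\dots,\lceil c_0m\log B\rceil$:
>
> 1. If $\|F'(z_{t-1})\|\le r/\Gamma$, return $z_{t-1}$.
> 2. Use Lemma 1 to find $z_t$ with $\|F_\omega'(z_t)+m(z_t-z_{t-1})\|\le r/\Gamma^2$.
> 3. Compute the scores $X_i$ at $z_t$, and let $Z=\sum_{i:\,\omega_i<1}\omega_iX_i$.
> 4. If $Z>0$, set $\omega_i\leftarrow\min\{1,\ \omega_i(1+qX_i/Z)\}$ for all $i$.

**Proposition 1.** *In the loss model, let $X_i=g_i(z_t)$ and $q=2$. Then Algorithm 1 returns a point $x$ with $\|F'(x)\|\le r/\Gamma$, and its expected number of queries is*
$$
O\!\left((1+k(r))\,(n+\sqrt\kappa+T_k)\log^3B\right).
$$

The proof is in Appendix A. The leading factor only counts support vectors at the current scale. This will let us charge each of them a constant number of times.

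## 4 Reweighting with Gradients Only

Without loss values we cannot see how far an example is from its own minimum. We can, however, measure how much a short run of accelerated gradient descent [14] lowers it. Algorithm 2 randomizes the length of this run, as in randomized multilevel Monte Carlo [15], so that small losses are detected at a low expected cost.

> **Algorithm 2: Score of example $i$ at $z$**
>
> 1. Draw $U$ uniformly from $\{j/(600n):j=1,\dots,600n\}$, and set $\tau=\sqrt n\,U$.
> 2. Run accelerated gradient descent on $g_i(\cdot)+\frac\tau2\|\cdot-z\|^2$ to find $p$ with $\|g_i'(p)+\tau(p-z)\|\le\frac\tau2\|p-z\|$.
> 3. Let $\varphi(\theta)=\langle g_i'(z+\theta(p-z)),\,z-p\rangle$ and $H=\lceil\log_2(1+2\beta/\tau)\rceil$.
> 4. Return $X_i=\frac1U\left[2^{-H}\varphi(0)+\sum_{j=1}^H2^{-j}\varphi(2^{-j})\right]$.

**Proposition 2.** *In the gradient model, compute the scores by independent runs of Algorithm 2, and let $q=3500\sqrt n\,(1+\log(600n))$. Then Proposition 1 holds with $n^{1/4}\sqrt\kappa$ in place of $\sqrt\kappa$.*

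The proof is also in Appendix A. These scores may underestimate the loss by a factor of about $\sqrt n$, which is why $q$ is larger. This factor balances the cost of scoring against the cost of the proximal steps.

## 5 Skipping Full Passes

At most scales no new support vector appears, and it is enough to work with the certified set. Algorithm 3 borrows the exponential skipping idea of [1], but applies it to the number of digits gained between two full passes.

> **Algorithm 3: Skipping with certified support vectors**
>
> If $F'(0)=0$, return $0$. Let $r_j=\Gamma^{-j}\|F'(0)\|$ and $J=\lceil\log(B/\epsilon)/\log\Gamma\rceil$. Set $z=0$, $j=0$ and $h=1$. While $j<J$:
>
> 1. Compute the certified set $C$ of $(z,r_j)$.
> 2. Use Lemma 1 to find $x$ with $\|F_C'(x)\|\le r_{j+h+1}$.
> 3. If $\|F'(x)\|\le r_{j+h}$, set $z\leftarrow x$, $j\leftarrow j+h$ and $h\leftarrow2h$.
> 4. Otherwise, if $h>1$, set $h\leftarrow1$.
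> 5. Otherwise, replace $z$ by the output of Algorithm 1 on $(z,r_j)$, and set $j\leftarrow j+1$.
>
> Return $z$.

**Proposition 3.** *In either model, Algorithm 3 returns a point with $\|z-x^*\|\le\epsilon\|x^*\|$ with probability one. Its expected number of queries is*
$$
O\!\left(T_k\,\ell+k\,(n+\Lambda+T_k)\log^3B\right).
$$

The proof is in Appendix B. The first term is the cost with known support vectors, up to an absolute constant. The second term does not depend on $\epsilon$, on the dimension, or on any margin. When $k\le\sqrt n$ we have $T_k\le n+\sqrt\kappa$, and the second term is $O(k(n+\Lambda)\log^3B)$.

## 6 Lower Bounds

The next result applies to arbitrary randomized algorithms, which may query any point and may know $k$.

**Proposition 4.** *Let $2\le k\le n/2$ and $w=\sqrt{\kappa/n}+1/\log B$. In either model and in sufficiently high dimension, an algorithm that succeeds with probability at least $1/2$ on every instance with at most $k$ support vectors needs*
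$$
\Omega\!\left(kw\ell+n\min\{k,\,1+w\ell\}+\Lambda\min\Big\{k,\,1+\frac{\ell}{\log B}\Big\}\right)
$$
*queries in the worst case.*

The proof is in Appendix C. The first two terms come from a chain of constraints hidden among the examples. For the third term, every example looks the same during its first $\Theta(\Lambda/n)$ queries at each scale. The other examples are all minimized at $x^*$, but each reveals only about a $1/n$ fraction of it. The proof uses random rotations [4], the staircase of Nemirovski and Yudin [16], and local smoothing [17].

## 7 Optimal Complexity

Propositions 3 and 4 together give the following, where $\tilde\Theta$ hides powers of $\log B$ and nothing that depends on $\epsilon$.

**Proposition 5.** *Let $2\le k\le n/2$. The optimal number of queries is as follows.*

| Model | Regime | Queries |
|---|---|---|
| Loss | $\epsilon\le B^{-k}$ | $\tilde\Theta\big(T_k\ell+k(n+\sqrt\kappa)\big)$ |
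| Gradient | $\epsilon\le B^{-k}$ | $\tilde\Theta\big(T_k\ell+k(n+n^{1/4}\sqrt\kappa)\big)$ |
| Loss | $k\le\sqrt n$, $\kappa\le n^2$, any $\epsilon\le1/4$ | $\tilde\Theta\big(\min\{T_k\ell+kn,\ T_n\ell\}\big)$ |

*Proof.* We have $kw=\Omega(T_k/\log B)$ and $nw=\Omega(T_n/\log B)$. In the first two rows $\ell\ge k\log B$. So both minima in Proposition 4 equal $k$, and $kT_k=O(T_k\ell)$. In the last row $\Lambda+T_k\le3n$, and the alternative upper bound is Lemma 1 applied to $F$. ∎

Loss values are thus worth a polynomial factor. With $k=2$, $\kappa\ge n^2$ and even $\epsilon=1/4$, Propositions 3 and 4 give $\tilde\Theta(\sqrt\kappa)$ with loss values and $\tilde\Theta(n^{1/4}\sqrt\kappa)$ without them. A method that ignores support vectors pays $n^{1/2}\sqrt\kappa$.

## 8 Discussion

The factor of $n/k$ suggested in [1] can be obtained for arbitrary smooth convex losses, but not from the start. In the worst case each support vector first costs about one pass through the data, and more when the problem is very ill-conditioned.

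Our bounds can leave a gap when $\epsilon>B^{-k}$ and the last row of the table does not apply. The lower bounds concern high-dimensional black-box losses, so they do not constrain methods that manipulate feature vectors directly. We have not tuned the constants, optimized the memory use, or tested the algorithms empirically.

## Appendix A: Convergence Rate of Reweighting

We first bound the length of an attempt in terms of certain *revealing* steps. We then show that these steps increase the support weights, and prove Propositions 1 and 2.

Fix a checkpoint $(z,r)$ and an attempt with parameter $m$. Let $\xi=r/\Gamma^2$, and split the examples outside $C$ into
$$
A=\{i\notin C:s_i(x^*)>\xi\},\qquad W=\{i\notin C:s_i(x^*)\le\xi\}.
$$
By (4), $|A|\le k(r)$. Let $\omega^t$ denote the weights used to compute $z_t$.

### A.1 Progress of the Proximal Steps

Let $\mathcal B_R$ be the closed ball of radius $R$ around $x^*$. For the analysis only, define
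$$
\bar g_i=g_i-\min_{\mathcal B_R}g_i,\qquad \Phi_\omega(x)=\tfrac12\|x\|^2+\sum_i\omega_i\bar g_i(x),\qquad \Delta_\omega(R)=\Phi^*-\min_{\mathcal B_R}\Phi_\omega,
$$
where $\Phi^*=\frac12\|x^*\|^2+\sum_i\bar g_i(x^*)$. The functions $\Phi_\omega$ and $F_\omega$ differ by a constant. Since $\bar g_i\ge0$ on $\mathcal B_R$, the gap $\Delta_\omega(R)$ is non-increasing in $\omega$. It is non-decreasing in $R$, because
$$
\Delta_\omega(R)=\sum_i(1-\omega_i)\bar g_i(x^*)+\max_{x\in\mathcal B_R}\left[F_\omega(x^*)-F_\omega(x)\right]. \tag{5}
$$

We call a state $(z_t,\omega^{t+1})$ *$R$-good* if
$$
\|z_t-x^*\|\le R\qquad\text{and}\qquad\Delta_{\omega^{t+1}}(R)\le D:=R^2/32 .
$$
Convexity gives $\bar g_i(x^*)\le R\|g_i'(x^*)\|$, and we have $F_\omega'(x^*)=-\sum_i(1-\omega_i)g_i'(x^*)$. By (4) and (5), it follows that $\|F_\omega'(x^*)\|\le2\kappa r$ and $\Delta_\omega(R)\le4\kappa rR$. So the initial state is $R_0$-good for $R_0=128Br$.

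We call step $t$ *revealing at radius $R$* if $\Phi_{\omega^t}(z_t)\le\Phi^*-D/8$.

**Lemma 2.** *Suppose that $\xi^2\le D/16$ and that the state is $R$-good. Then all later states of the attempt are $R$-good. If the state is not $R/2$-good after $M$ further steps, and $N$ of these are revealing at radius $R$, then*
$$
M\le400m+17N .
$$

*Proof.* The weights only increase, so $\Delta_\omega(R)\le D$ for all later weights. Let $u_\omega$ minimize $F_\omega$ on $\mathcal B_R$. Strong convexity and (5) give
$$
\tfrac12\|u_\omega-x^*\|^2\le F_\omega(x^*)-F_\omega(u_\omega)\le D .
$$
Thus $\|u_\omega-x^*\|\le R/4$. So $u_\omega$ is the unconstrained minimizer, and $F_\omega(x^*)-\min F_\omega\le D$.

The proximal objective is $(1+m)$-strongly convex, and its gradient at $z_t$ has norm at most $\xi$. Using $\xi\|u-z_t\|\le\xi^2+\frac14\|u-z_t\|^2$, we get for every $u$ that
$$
F_{\omega^t}(z_t)-F_{\omega^t}(u)-\xi^2\le\frac m2\|u-z_{t-1}\|^2-\Big(\frac m2+\frac14\Big)\|u-z_t\|^2. \tag{6}
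$$
With $u=x^*$ and $4D+4\xi^2\le R^2/7$, this gives
$$
(2m+1)\|z_t-x^*\|^2\le2m\|z_{t-1}-x^*\|^2+R^2/7 .
$$
Hence the iterates stay in $\mathcal B_R$, and after $400m$ steps they stay in $\mathcal B_{R/2}$.

For the second claim we may assume $M>400m$. The final weights $\omega$ must then satisfy $\Delta_\omega(R)\ge\Delta_\omega(R/2)>D/4$. Take $u=u_\omega$. Monotonicity in the weights gives $\Phi_{\omega^t}(u)\le\Phi^*-D/4$ at each of the $M$ steps.

The left side of (6) is therefore at least $D/16$ at a non-revealing step. It is at least $-D$ at a revealing step, since $\Phi_{\omega^t}(z_t)\ge\Phi^*-D$. Summing (6) gives
$$
(M-N)\frac D{16}-ND\le\frac m2\Big(\frac{5R}4\Big)^2=25mD. \qquad∎
$$

We now assign a radius to each step. Start with $R=R_0$, and before each step halve $R$ as long as the state is $R/2$-good.

A step that does not return in line 1 has $\|z_{t-1}-x^*\|>r/(\Gamma B)$ by (3). Its radius therefore satisfies $R>r/(\Gamma B)$, which implies
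$$
\xi\le\kappa\xi\le2^{-12}R. \tag{7}
$$
So Lemma 2 applies throughout, and only $O(\log B)$ radii occur. Let $N$ now count all steps that are revealing at their own radius. The number of steps that do not return is then at most
$$
O(m\log B)+17N. \tag{8}
$$

**Lemma 3.** *At a revealing step, let $\omega=\omega^t$ and $A_t=\{i\in A:\omega_i<1\}$. Then*
$$
\sum_{i\in A_t}\bar g_i(z_t)\ \ge\ \sum_{i\in W}\omega_i\bar g_i(z_t)+\frac{R^2}{300}.
$$

*Proof.* We have $\|\Phi_{C\cup A}'(x^*)\|\le\kappa\xi$ and $\sum_{i\in W}\bar g_i(x^*)\le R\kappa\xi$. By convexity, $\Phi_{C\cup A}(z_t)\ge\Phi^*-2R\kappa\xi$. Using (7),
$$
\sum_{i\in A}(1-\omega_i)\bar g_i(z_t)-\sum_{i\in W}\omega_i\bar g_i(z_t)=\Phi_{C\cup A}(z_t)-\Phi_\omega(z_t)\ge\frac{R^2}{256}-\frac{R^2}{2048}.
$$
The claim follows because $\bar g_i(z_t)\ge0$. ∎

### A.2 Progress of the Weights

We call step $t$ *productive* if
$$
\sum_{i\in A_t}X_i>0\qquad\text{and}\qquad\sum_{i\in W}\omega_iX_i\le(q-1)\sum_{i\in A_t}X_i .
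$$

**Lemma 4.** *An attempt has at most $|A|(1+\log_2n)$ productive steps.*

*Proof.* At a productive step, $0<Z\le q\sum_{i\in A_t}X_i$. Either some weight in $A_t$ reaches $1$, which happens at most $|A|$ times, or $\prod_{i\in A}\omega_i$ is multiplied by
$$
\prod_{i\in A_t}(1+qX_i/Z)\ge1+\frac qZ\sum_{i\in A_t}X_i\ge2 .
$$
The product of the weights starts at $n^{-|A|}$, never decreases, and never exceeds $1$. ∎

**Lemma 5.** *In the loss model, every revealing step is productive.*

*Proof.* Nonnegativity gives $X_i\ge\bar g_i(z_t)$ for all $i$. For $i\in W$,
$$
X_i\le\bar g_i(z_t)+g_i(x^*)\le\bar g_i(z_t)+\beta\xi^2/2 .
$$
By (7), the last terms sum to less than $R^2/300$. Lemma 3 then gives $\sum_{i\in A_t}X_i>\sum_{i\in W}\omega_iX_i$. ∎

**Lemma 6.** *In the gradient model, computing all scores takes $O((n+\Lambda)\log B)$ queries in expectation. Conditionally on the past and on $z_t$, a revealing step is productive with probability at least $1/5000$.*

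*Proof.* Write $z=z_t$.

*Cost.* Let $p^*$ be the exact minimizer in line 2 of Algorithm 2. The stopping condition holds once
$$
\|p-p^*\|\le\frac{\tau}{4(\beta+\tau)}\|z-p^*\|.
$$
This takes $O(\sqrt{1+\beta/\tau}\,\log(2+\beta/\tau))$ iterations [14]. The cost bound follows from $\beta/\tau\le600\kappa$, $\mathbb E[U^{-1/2}]\le2$ and $n^{3/4}\sqrt\beta=\Lambda$.

*What the score measures.* Let $v=g_i(z)-g_i(p)=\int_0^1\varphi$. The function $\varphi$ is non-increasing, and the stopping condition gives
$$
v\ge\varphi(1)\ge\frac\tau2\|z-p\|^2,\qquad \|g_i'(p)\|\le\frac{3\tau}2\|z-p\|\le\frac32\sqrt{2\tau v}. \tag{9}
$$
The quantity $UX_i$ is an upper Riemann sum for $v$. Smoothness gives $\varphi(0)\le(1+2\beta/\tau)\varphi(1)$, so its first term is at most $v$. Its other terms satisfy $2^{-j}\varphi(2^{-j})\le2\int_{2^{-j-1}}^{2^{-j}}\varphi$. Hence
$$
v\le UX_i\le3v .
$$

*Scores in $A_t$.* Let $a_i=\bar g_i(z)/R^2$ and $a=\sum_{i\in A_t}a_i$. By Lemma 3, $a\ge1/300$.

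For $u\in\mathcal B_R$, convexity and $\varphi(1)\ge0$ give $g_i(u)\ge g_i(p)-2R\|g_i'(p)\|$. By (9), $\bar g_i(z)\le v+3R\sqrt{2\tau v}$, and so
$$
v\ge R^2\min\{a_i/2,\ a_i^2/(72\tau)\}.
$$
Writing $U_i$ for the draw of example $i$, it follows that
$$
X_i\ge\frac{R^2}{72\sqrt n}\,Y_i,\qquad Y_i=\max\{1,a_i\}\,\mathbf 1[U_i\le a_i].
$$
We have $\mathbb EY_i\ge a_i-1/(600n)$. So $Y=\sum_{i\in A_t}Y_i$ has $\mathbb EY\ge a/2\ge1/600$. The $Y_i$ are independent and each is constant or Bernoulli, so $\operatorname{Var}Y\le\mathbb EY$. By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $1/2404$. On this event,
$$
\sum_{i\in A_t}X_i\ge\frac{aR^2}{288\sqrt n}. \tag{10}
$$

*Scores in $W$.* For $i\in W$ we have $\|g_i'(x^*)\|\le\beta\xi$. Convexity at $x^*$ and (9) give
$$
v\le\bar g_i(z)+\beta\xi\left(R+\sqrt{2v/\tau}\right)\le\bar g_i(z)+\beta\xi R+\frac v2+\frac{\beta^2\xi^2}\tau .
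$$
Since $1/\tau\le600n$, every draw satisfies $v\le2\bar g_i(z)+2\beta\xi R+1200\,n\beta^2\xi^2$. By (7), the last two terms sum over $W$ to at most $R^2/150$.

Let $\eta=1+\log(600n)$, so that $\mathbb E[1/U]\le\eta$. Lemma 3 now gives
$$
\mathbb E\sum_{i\in W}\omega_iX_i\le6\eta aR^2 .
$$
With probability at least $1/2$ the sum is at most $12\eta aR^2$, and this is independent of the scores in $A_t$. Together with (10) it makes the step productive, because $q-1\ge3456\sqrt n\,\eta$. ∎

### A.3 Proof of Propositions 1 and 2

Suppose that $m\ge|A|$. Whether a step is revealing is decided before its scores are drawn. Lemmas 4–6 therefore give $\mathbb EN\le5000\,m(1+\log_2n)$. By (8) and Markov's inequality, the attempt returns with probability at least $3/4$ if $c_0$ is large enough.

We next bound the cost of an attempt, for any $m$. By Lemma 2 the iterates stay in $\mathcal B_{R_0}$. Hence $\|F_\omega'(z_{t-1})\|\le2\kappa r+BR_0$, and the logarithm in Lemma 1 is $O(\log B)$.

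Each update adds at most $q$ to the total weight. So the weight outside $C$ is always $O(qm\log B)$. By Cauchy–Schwarz and $|C|\le k$, the constant in Lemma 1 satisfies
$$
K\le n+\sqrt{\beta/m}\left(k+O\big(\sqrt{nqm\log B}\big)\right)=O(n+T_k+\Lambda\log B).
$$
Including the scores and line 1, an attempt costs $O(m(n+\Lambda+T_k)\log^3B)$ in expectation.

This bound doubles from one attempt to the next. Once $m\ge k(r)$, each attempt fails with probability at most $1/4$. Summing the geometric series proves both propositions. ∎

## Appendix B: Proof of Proposition 3

The pair $(z,r_j)$ is always a checkpoint. By (3), the output satisfies $\|z-x^*\|\le r_J\le\epsilon r_0/B\le\epsilon\|x^*\|$.

Call level $j$ *busy* if $k(r_j)>0$. Since $2r_j<r_{j-1}$, each support vector is counted at no more than three levels, so
$$
\sum_jk(r_j)\le3k. \tag{11}
$$
We call lines 2–3 a *jump* of length $h$. It *fails* if the test in line 3 fails.

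**Lemma 7.** *If a jump of length $h$ from level $j$ fails, then one of the levels $j,\dots,j+h-1$ is busy.*

*Proof.* Suppose none is busy. By (4), every $i\notin C$ has $s_i(x^*)\le r_{j+h+1}$, so $\|F_C'(x^*)\|\le\kappa r_{j+h+1}$. Strong convexity gives
$$
\|x-x^*\|\le\|F_C'(x)-F_C'(x^*)\|\le Br_{j+h+1}.
$$
By (3), $\|F'(x)\|\le B^2r_{j+h+1}\le r_{j+h}$. ∎

We now bound the three sources of cost.

**Reweighting.** By Lemma 7, Algorithm 1 is only called at busy levels, and at most once at each. By (11), these calls cost $O(k(n+\Lambda+T_k)\log^3B)$ in expectation.

**Solves on the certified set.** Since $s_i(z)\le r_j$ outside $C$, we have $\|F_C'(z)\|\le Br_j$. By Lemma 1, line 2 costs $O(T_kh\log B)$ in expectation.

Group the jumps into *runs* with lengths $1,2,4,\dots$, each ending at a failure or at termination. Before a jump of length $h$, its run has gained $h-1$ levels. So $h\le J$, and at most $2J$ levels are gained in total. The total length of a run is at most four times its gain, if we include the level gained in line 5. The solves therefore cost
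$$
O(T_kJ\log B)=O(T_k(\ell+\log B)).
$$

**Full passes.** Call a level a *barrier* if it is busy or equal to $J$. There are at most $3k+1$ barriers. Consider a run, other than the last, that starts at distance $\delta$ from the next barrier.

If $\delta=0$, the run moves past that barrier. If $\delta\ge1$, the run gains some $g\ge1$ levels and then fails with $h=g+1$. Lemma 7 gives $\delta\le2g$, so the run passes the barrier or at least halves the distance to it.

There are thus $O(k\log(2J))$ runs, each with $O(\log(2J))$ jumps. Each jump needs $2n$ queries in lines 1 and 3. Treating the cases $J\le n^2$ and $J>n^2$ separately,
$$
kn\log^2(2J)=O(kn\log^2B+kJ).
$$
Both terms are within the claimed bound. ∎

## Appendix C: Proof of Proposition 4

We describe the instances through the $g_i$. Both constructions use uniformly random orthonormal *directions*, together with random labels that are independent of the directions. In both, $x^*$ lies in a known bounded convex set $\mathcal B$. By projecting, we may assume that the output lies in $\mathcal B$ too.

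We run the algorithm against an *ideal oracle* that reveals directions over time. Its answers and choices depend only on the labels, the queries and the revealed directions.

Consider a family of $M$ directions in $\mathbb R^{d}$. Given the past, an unrevealed direction $u$ is uniform on the unit sphere orthogonal to the revealed ones. So any $v$ determined by the past has
$$
\mathbb E\langle u,v\rangle^2\le\|v\|^2/(d-M).
$$
We will *test* the output, and one vector of $\mathcal B$ per query. A run is *typical* if every tested vector has inner product within a given tolerance of zero with every direction unrevealed at that time. By Chebyshev's inequality and a union bound, a run is typical with probability at least $7/8$ when the dimension is large enough.

For each construction we show that the ideal answers in a typical run are the true answers. We also show that a run is both typical and successful with probability at most $1/4$. The algorithm then succeeds with probability at most $3/8$ on the random instance, and hence on some fixed instance.

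### C.1 A Hidden Chain

Define $\alpha>0$ by $\cosh\alpha=1+1/\beta$. Then $\alpha\le\sqrt{2/\beta}$ and $e^\alpha\le2+2n\le B^2$, so $1/\alpha\ge w/4$.

**Lemma 8.** *Let $h\ge0$ and $1\le p\le n/2$ be integers with $\min\{2h+1,2p\}\le k$, and let $\epsilon\le\frac12e^{-\alpha h}$. In both models, more than $p(h+1)/16$ queries are needed.*

*Proof.* Let $M=2h+1$. Take directions $u_1,\dots,u_M$ and write $x_j=\langle u_j,x\rangle$. Let $\mathcal B$ be the ball of radius $2\sqrt M$ around the origin. For a small $\gamma>0$, define the half-spaces
$$
H_1=\{x_1\ge1\},\qquad H_j=\{x_j\ge x_{j-1}-\gamma\}\quad(2\le j\le M).
$$
Fix two disjoint pools of $p$ examples. Draw the labels $\pi(j)$ independently and uniformly, from the first pool for odd $j$ and from the second for even $j$. Set
$$
g_i(x)=\frac\beta2\operatorname{dist}\Big(x,\ \mathcal B\cap\bigcap_{j:\,\pi(j)=i}H_j\Big)^2 .
$$
These functions are nonnegative, convex and $\beta$-smooth.

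*The solution.* The half-spaces of one example have orthogonal normals. Dropping $\mathcal B$ therefore gives the minorant
$$
\tilde F(x)=\frac12\|x\|^2+\frac\beta2(1-x_1)_+^2+\frac\beta4\sum_{j=2}^M(x_{j-1}-x_j-\gamma)_+^2 .
$$
For $\gamma=0$, the optimality conditions are solved by $x_j=\theta\cosh(\alpha(M+\frac12-j))$, where the first condition fixes $\theta>0$ and gives $x_1<1$. The projection of this point onto the half-spaces of any one example has all coordinates in $[0,1]$. So it is interior to $\mathcal B$, and by continuity this remains true for small $\gamma$.

Hence $F=\tilde F$ at the minimizer of $\tilde F$, and this minimizer is $x^*$. Examples with no half-space have zero loss there. So there are at most $\min\{M,2p\}\le k$ support vectors.

For $\gamma=0$ we have $x^*_{j+1}\ge e^{-\alpha}x_j^*$, which gives $\sum_{j>h}(x_j^*)^2\ge\frac12e^{-2\alpha h}\|x^*\|^2$. For small $\gamma$, every point with $|x_j|\le\gamma/2$ for all $j>h$ thus has error greater than $\epsilon\|x^*\|$.

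*The ideal oracle.* It keeps a counter $c$, initially $0$. On a query $(i,x)$ with $i=\pi(c+1)$, it reveals $u_{c+1}$ and increments $c$. On every query it then answers using the projection $v$ of $x$ onto
$$
\mathcal B\cap\bigcap_{j\le c,\ \pi(j)=i}H_j .
$$
We test $v$ with tolerance $\gamma/2$.

Consecutive labels differ, so every omitted half-space of example $i$ has $j\ge c+2$. Both of its directions are unrevealed, so in a typical run it contains $v$. Then $v$ is the true projection, and the answer is correct.

*Counting.* A typical successful run makes at least $h+1$ increments. Given the past, each increment takes at most $p/8$ queries with probability at most $1/8$. With a budget of $p(h+1)/16$ queries, at least half of the first $h+1$ increments must be this fast. By Markov's inequality, this has probability at most $1/4$. ∎

Since $\epsilon\le1/4$, the accuracy condition holds for all $h\le h_0=\lfloor\ell/(2\alpha)\rfloor$. Taking $p=\lfloor k/2\rfloor$ and $h=h_0$ gives the first term of Proposition 4. Taking $p=\lfloor n/2\rfloor$ and $h=\min\{h_0,\lfloor(k-1)/2\rfloor\}$ gives the second.

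### C.2 Support Vectors Hidden among Active Examples

If $\Lambda<34n$, the third term of Proposition 4 is at most a constant times the second. So assume that $t=\lfloor\Lambda/(34n)\rfloor\ge1$, which implies $\beta\ge34^2$.

**Lemma 9.** *Let $1\le k'\le k$ and $\epsilon\le\frac14B^{-(k'-1)/2}$. Then more than $k'nt/32$ queries are needed.*

*Proof.* Set
$$
a=\frac1{\sqrt{nt}},\qquad \gamma=\frac a{8t},\qquad G=\beta\gamma,\qquad \sigma_l=\Big(\frac a{28}\Big)^{(l-1)/2}\quad(1\le l\le k').
$$
The choice of $t$ gives
$$
G/\sqrt t\ge144\ \text{ in both models},\qquad Ga\ge144\ \text{ in the loss model}. \tag{12}
$$
Also $nt\le B/68$ and $B\ge34^2$. So $28/a\le B$, and $\sigma_{k'}\ge4\epsilon$.

*The instance.* Split the space into $k'$ known orthogonal blocks. Let $\mathcal B$ be the product of balls around the origin, with radius $6\sigma_l$ in block $l$. Independently in each block $l$, take directions $u_{ilj}$ for $i\le n$ and $j\le t$. Draw distinct *owners* $i_1,\dots,i_{k'}$ uniformly from the examples, and let
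$$
b_l=\sigma_l\Big(2a\sum_{i,j}u_{ilj}+\frac1{\sqrt t}\sum_ju_{i_llj}\Big),\qquad\text{so that }\|b_l\|\le3\sigma_l .
$$
Define the affine functions
$$
\phi_{ilj}(v)=G\sigma_l\Big[\sigma_la\Big(1-\frac j{2t}\Big)-\langle u_{ilj},v\rangle\Big],\qquad \psi_l(v)=\pm18\sigma_l^2-\langle b_l,v\rangle .
$$
The sign is $+$ in the loss model and $-$ in the gradient model. On $\mathcal B$, the function $\psi_l$ takes values in $[0,36\sigma_l^2]$ and $[-36\sigma_l^2,0]$ respectively.

Each example has an ordered list of affine functions.

- A non-owner $i$ has all the $\phi_{ilj}$ in lexicographic order of $(l,j)$, followed by the zero function.
- The owner $i=i_l$ has this list up to $\phi_{ilt}$, followed by $\psi_l$.

Let $\phi_i$ be the maximum of the list, and set
$$
g_i(x)=\min_{v\in\mathcal B}\Big\{\phi_i(v)+\frac\beta2\|x-v\|^2\Big\}. \tag{13}
$$
This Moreau envelope is convex and $\beta$-smooth. Its gradient is $\beta(x-v)$, where $v$ is the minimizer. In the loss model it is nonnegative.

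*The solution.* Let $b=\sum_lb_l$. Every $\phi_{ilj}(b)$ is negative, so non-owners have zero loss and zero gradient at $b$.

For the owner $i_l$, the point $v=b+b_l/\beta$ lies in $\mathcal B$ and minimizes $\psi_l(\cdot)+\frac\beta2\|b-\cdot\|^2$. At this point the owner's functions $\phi_{i_llj}$ are at most $-G\sigma_l^2/\sqrt t$. Its functions from earlier blocks are at most $-Ga\sigma_{l-1}^2=-28G\sigma_l^2$. By (12), all of these are below $\psi_l(v)$.

So $v$ solves (13) at $x=b$, and $g_{i_l}'(b)=-b_l$. Hence $F'(b)=0$ and $x^*=b$. Only the owners can be support vectors, and $\|x^*\|<4$.

*The ideal oracle.* On a query $(i,x)$ we first test the projection $\bar x$ of $x$ onto $\mathcal B$, with tolerance $\gamma\sigma_l$ in block $l$.

The oracle finds the first $\phi_{ilj}$ in the list of $i$ whose direction is unrevealed, and reveals that direction *directly*. It answers by (13), with the list cut after $\phi_{ilj}$. If $j=t$, we say that $i$ *completes* block $l$. If moreover $i=i_l$, the oracle *opens* block $l$ and reveals all of its directions.

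If the list has no unrevealed direction, the oracle uses the whole list. For an owner, this happens only after its block has been opened.

*The ideal answers are correct.* Consider a typical run, and let $v$ be the minimizer for the cut list. Then $v$ is the projection onto $\mathcal B$ of $x-\zeta/\beta$, where $\zeta$ is a convex combination of gradients from the cut list. The projection is non-expansive in each block, so in block $l$ the points $v$ and $\bar x$ are within $G\sigma_l/\beta=\gamma\sigma_l$.

The directions $u_{ilj'}$ with $j'\ge j$ were unrevealed when $\bar x$ was tested. So they satisfy $|\langle u_{ilj'},v\rangle|\le\sigma_la/(4t)$. This gives
$$
\phi_{ilj}(v)\ge Ga\sigma_l^2/4,\qquad \phi_{ilj'}(v)\le\phi_{ilj}(v)\quad(j'>j).
$$
On $\mathcal B$, the functions $\phi_{il'j'}$ with $l'>l$ are at most $7G\sigma_{l+1}^2=Ga\sigma_l^2/4$. The last function of the list is at most $0$ in the gradient model. In the loss model it is at most $36\sigma_l^2\le Ga\sigma_l^2/4$, by (12).

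So the omitted functions do not change the maximum at $v$. It follows that $v$ solves (13) for the whole list, with the same value.

*Counting.* Call a block *light* if at most $nt/16$ of its directions are revealed directly. With at most $k'nt/32$ queries, at least $k'/2$ blocks are light.

If a light block $l$ is never opened, then the output of a typical run has error at least
$$
\sqrt{15nt/16}\,(2a-\gamma)\,\sigma_l>\sigma_{k'}\ge4\epsilon>\epsilon\|x^*\|.
$$
A typical successful run must therefore open every light block. The owner of such a block is among the first $n/16$ examples to complete it.

Fix all the randomness except $i_l$. Then $i_l$ is uniform over more than $n/2$ examples. Until block $l$ is opened, the run coincides with the run in which block $l$ has no owner. So $i_l$ is among the first $n/16$ examples to complete the block with probability at most $1/8$. By Markov's inequality, this holds for $k'/2$ blocks with probability at most $1/4$. ∎

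We have $nt\ge\Lambda/68$. Taking
$$
k'=\min\left\{k,\ 1+\left\lfloor\frac{2\log(1/(4\epsilon))}{\log B}\right\rfloor\right\}
$$
gives the third term of Proposition 4. The largest of the three terms is at least a third of their sum, which completes the proof. ∎

In the gradient model, adding a constant to each owner makes all losses nonnegative and changes no answer. So the separation in §7 holds on a single class of problems, and is due only to whether loss values are observed.
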